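# THE MEMORY COST OF PERSONALIZATION: A NEAR-TIGHT TRADE-OFF FOR DISTRIBUTED CONVEX LEARNING FROM STREAMING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized local SGD carries one model per machine from round to round, whereas federated averaging followed by fine-tuning carries one model in total. We determine what the larger state buys in the worst case.

Consider $M$ machines with $L$-smooth convex objectives on $\mathbb R^d$, gradient variance $\sigma^2$, and optima of norm at most $B$ and spread at most $\Delta$. Each machine sees $K$ fresh samples in each of $R$ rounds, and $T=KR$. Suppose that $S$ bits are carried between rounds, and let $P=1+S/d$. If $d\gtrsim K+B^2/\Delta^2+\log(MR)$, the number of rounds is large enough for noise to dominate, and the memory holds at least three models, then the min-max excess risk is
$$\frac{\sigma B}{\sqrt{MT}}+\min\left\{L\Delta^2,\ \frac{\sigma\Delta}{\sqrt T}+\frac{\sigma B}{\sqrt{PT}}\right\}$$
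up to logarithmic factors. The lower bound permits unlimited communication within a round and arbitrary local fine-tuning at the end. Thus, at accuracies beyond the reach of a consensus model, the worst-case speed-up from collaboration is limited by the number of stored models, however many machines take part.

## 1 INTRODUCTION

In personalized federated learning, machine $m\in[M]$ samples from its own distribution $\mathcal D_m$ and wants a good model for $F_m(v)=\mathbb E_{z\sim\mathcal D_m}f(v;z)$. We measure the outputs $\hat v_1,\dots,\hat v_M\in\mathbb R^d$ by
$$\mathcal E:=\frac1M\sum_{m\in[M]}\mathbb E\,[F_m(\hat v_m)-F_m^\star],\qquad F_m^\star:=\min_vF_m(v).\tag{1}$$

There are two common ways to make (1) small. The first trains a shared model and lets each machine adapt it. This includes FedAvg (McMahan et al., 2017) with fine-tuning, Per-FedAvg (Fallah et al., 2020) and Federated Reconstruction (Singhal et al., 2021). It also includes Ditto (Li et al., 2021), whose personal models never affect the shared one. Such methods suit cross-device systems, where persistent client state is hard to maintain (Kairouz et al., 2021).

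The second way trains shared and personal models jointly, for instance by writing $v_m=w+\theta_m$ (Bietti et al., 2022). The paper *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning*, cited below as PMP, studies local SGD in this parameterization. It attributes the method's benefits to over-parameterization, and asks when local training, personalization and consensus learning are each optimal.

**Is the over-parameterization necessary?** Existing theory suggests that it is not. For strongly convex losses under further regularity conditions, FedAvg with fine-tuning is min-max optimal (Chen et al., 2023). In an asymptotic linear model, fine-tuning matches more elaborate methods (Cheng et al., 2023). When tasks arrive one after another, a single stored initialization can exploit the closeness of their optima (Khodak et al., 2019; Denevi et al., 2019).

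We show that the answer changes for general convex objectives when the machines receive their data concurrently, a few samples at a time. Our contributions are the following.

- **A lower bound for every algorithm (Section 3.1).** In dimension $d\gtrsim K+B^2/\Delta^2+\log(MR)$, an algorithm carrying $S\le Md$ bits between rounds has worst-case error $\gtrsim\min\{L\Delta^2,\ \sigma\Delta/\sqrt K,\ \sigma B/\sqrt{PT}\}$, where $P=1+S/d$.
- **Algorithms for each memory budget (Section 3.2).** Personalized local SGD attains the statistical rate $\sigma B/\sqrt{MT}+\sigma\Delta/\sqrt T$ once $R$ is large enough. A second algorithm stores only $J$ personal models. Up to logarithms, it gives the whole population the average error of a federation of $J$ machines.
- **The min-max rate and its regimes (Section 3.3).** Under the dimension condition, and when noise dominates, the bounds match up to logarithms. In a non-empty range of parameters, $\Omega(Md)$ bits are needed for the optimal rate, and $O(d)$ bits give no gain over local training.

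**Closest earlier work.** Bietti et al. (2022) analyze additive personalization without local steps, and Labbi et al. (2026) analyze a similar update for linear stochastic approximation. Hanzely et al. (2020) prove communication lower bounds for a penalized objective. Yu et al. (2025) relate accuracy to communication under strong convexity. None of these restricts memory.

Memory lower bounds are known for parity learning (Raz, 2016), regression (Sharan et al., 2019) and first-order convex optimization (Marsden et al., 2022; Menart et al., 2026). Closest to our setting, Brown et al. (2022) treat interleaved subpopulations, and Chen et al. (2022) treat continual learning. There, memory is needed to solve the individual tasks, a need that free fine-tuning would remove. Here each machine has unlimited private memory for its own task. What we bound is the memory needed for one machine's data to help another. To our knowledge, no such bound was known for personalized convex learning.

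**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Norms are Euclidean unless subscripted, and information is measured in nats.

## 2 SETTING AND PRELIMINARIES

**Function class.** Fix $L,\sigma,B>0$ and $0<\Delta\le B$. Algorithms know these parameters and the loss $f$.

**Assumption 1** (Regularity). *Each $F_m$ is convex, and its gradient is $L$-Lipschitz.*

**Assumption 2** (Noise). *For all $v$ and $z\sim\mathcal D_m$, the vector $\nabla f(v;z)$ has mean $\nabla F_m(v)$ and variance at most $\sigma^2$.*

**Assumption 3** (Close optima). *There are minimizers $v_m^\star$ of the $F_m$ and a point $v^\star$, all of norm at most $B$, with $\frac1M\sum_m\|v_m^\star-v^\star\|^2\le\Delta^2$.*

The assumptions of PMP imply these with $\Delta=\min\{B,\zeta_\star/L\}$, where $\zeta_\star$ is its heterogeneity parameter.

**Sampling and memory model.** There are $R$ rounds. Each machine draws $K$ fresh independent samples per round, and $T=KR$.

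**Definition 1.** *An algorithm with memory $S$ maintains states $Z_0,\dots,Z_R\in\{0,1\}^S$. The state $Z_0$ is fixed, and $Z_r$ is an arbitrary function of $r$, $Z_{r-1}$ and all $MK$ samples of round $r$. Afterwards, machine $m$ draws $T$ further samples. It outputs an arbitrary function of $Z_0,\dots,Z_R$ and of all its own $2T$ samples. Shared randomness is free.*

Communication and computation within a round are unrestricted. Private storage is also free, provided it is used only for the machine's own output. Anything that influences later messages counts toward $S$, wherever it is kept. This includes stored raw data.

Let $\mathcal E^\star(S)$ be the min-max value of (1) over these algorithms and over problems satisfying Assumptions 1–3. The algorithms in our upper bounds evaluate at most one gradient per sample and communicate once per round.

**Storing a model.** Put $\nu=1/(MR)$ and $\omega=\lceil\log_2(22MR)\rceil$. For $A\in\{B,2B\}$, the map $\mathsf R_A$ projects a vector onto the ball of radius $A$. It then rounds each coordinate, without bias, to a neighboring multiple of $\nu B/\sqrt d$. The rounding has total variance at most $\nu^2B^2/4$, and the result fits in $\omega d$ bits (Appendix A).

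## 3 THE MEMORY–ACCURACY TRADE-OFF AND ITS ANALYSIS

### 3.1 THE LOWER BOUND

**Theorem 1** (Memory lower bound). *There is a universal constant $C_0$ such that the following holds. Let $S\le Md$, $P=1+S/d$, and*
$$d\ge C_0\left(K+B^2/\Delta^2+\log(MR)\right).\tag{2}$$
*There is a distribution over problems satisfying Assumptions 1–3 under which, for every algorithm with memory $S$ and every machine $m$,*
$$\mathbb E\,[F_m(\hat v_m)-F_m^\star]\ \gtrsim\ \min\left\{L\Delta^2,\ \frac{\sigma\Delta}{\sqrt K},\ \frac{\sigma B}{\sqrt{PT}}\right\}.\tag{3}$$
*In these problems every $f(\cdot;z)$ is convex. If $d\ge2^{14}PT$, it is also $\sigma$-Lipschitz.*

The first two terms of (3) do not depend on $R$, so the third governs long runs. That term does not involve $M$.

In the hard problem, all optima share a block $c$, and each has a short personal block that encodes a key of $\Theta(d)$ bits. Samples reveal coordinates of $c$, but encrypted under the machine's key. They also reveal pieces of the key, though too few in one round to decrypt anything. Any machine can learn its own key during fine-tuning. However, its samples help *other* machines only in rounds when its key is already in memory, and the memory holds $O(S/d)$ keys.

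The proof shows that no other use of the memory does better. Convex losses built from exponentially many separated directions appear in Feldman (2016). The use of a long random table with a short key follows the bounded-storage model of Maurer (1992).

### 3.2 MATCHING ALGORITHMS

We first restate the algorithm of PMP, with its parameters set to $\alpha=1$ and $\beta=b/\eta$.

---
**Algorithm 1** Personalized local SGD

Start from $w=\theta_1=\dots=\theta_M=0$. In each round:

1. Machine $m$ sets $v_{m,0}=w+\theta_m$. For $k=0,\dots,K-1$, it sets $v_{m,k+1}=v_{m,k}-2\eta g_{m,k}$, where $g_{m,k}$ is a fresh stochastic gradient at $v_{m,k}$.
2. With $G_m=\sum_kg_{m,k}$ and $\bar G=\frac1M\sum_mG_m$, set $\theta_m\leftarrow\theta_m-\eta G_m$ and $w\leftarrow w-b\bar G$.
3. Optionally, apply $\mathsf R_B$ to $w$ and $\mathsf R_{2B}$ to each $\theta_m$.

Machine $m$ outputs the average of the $T$ points at which it took gradients.

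---

**Theorem 2** (One model per machine). *Under Assumptions 1–3 and with suitable $\eta,b$, Algorithm 1, with or without step 3, satisfies*
$$\mathcal E\lesssim\frac{LB^2}{T}+\frac{\sigma B}{\sqrt{MT}}+\frac{\sigma\Delta}{\sqrt T}+\min\left\{\frac{LB^2}{R},\frac{\sigma B}{\sqrt T}\right\}.\tag{4}$$
*With step 3, its memory is $(M+1)\omega d$.*

The proof extends the weighted potential of Bietti et al. (2022) to local steps. Since $\sigma\Delta/\sqrt T\le L\Delta^2/\sqrt R+\sigma^2/(LK\sqrt R)$, bound (4) has the form proposed in Conjecture 1 of PMP. It makes the conjecture's two unspecified terms explicit, and has no factor $M$ in its first term.

With less memory, one could run Algorithm 1 on $J$ machines only. Theorem 2 would then say nothing about the machines left out. We instead use logarithmically many fresh cohorts with increasing regularization. This applies the iterative localization of Feldman et al. (2020) to machines rather than to samples.

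---
**Algorithm 2** Rotating cohorts with $J$ personal models

Let $Q=\lceil\log_2(2J)\rceil$, $n=\lfloor R/Q\rfloor$, $\tau=Q/n$, $\lambda_q=2^q\rho/J$ and $w_0=0$, where $\rho>0$ is a parameter. For $q=1,\dots,Q$:

1. Draw $m_1,\dots,m_J$ independently and uniformly from $[M]$. Set $w=w_{q-1}$ and $\theta_1=\dots=\theta_J=0$.
2. In each of $n$ rounds, let $g_i$ be the mean of machine $m_i$'s $K$ stochastic gradients at $w+\theta_i$, and let $\bar g=\frac1J\sum_ig_i$. Update
$$\theta_i\leftarrow\mathsf R_{2B}\big(\theta_i-\tau(g_i/\rho+\theta_i)\big),\qquad w\leftarrow\mathsf R_B\big(w-\tau(\bar g/\lambda_q+w-w_{q-1})\big).$$
Repeated draws of a machine share one personal model.
3. Set $w_q=w$.

Every machine then takes $T$ SGD steps of size $1/(\rho T)$ from $w_Q$ and outputs the average of the resulting $T$ iterates.

---

**Theorem 3** (Fewer models than machines). *Under Assumptions 1–3, for each $J\in[M]$ there is an algorithm with memory $(J+2)\omega d$ such that, with $Q=\lceil\log_2(2J)\rceil$,*
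$$\mathcal E\lesssim Q^2\,\frac{LB^2}{R}+Q^{3/2}\left(\frac{\sigma\Delta}{\sqrt T}+\frac{\sigma B}{\sqrt{JT}}\right).\tag{5}$$

### 3.3 WHEN OVER-PARAMETERIZATION IS NEEDED

We say that *noise dominates* if
$$\frac{LB^2}{R}\le\frac{\sigma B}{\sqrt{MT}}\le LB^2.\tag{6}$$
This is the usual regime in which mini-batch SGD has a linear speed-up. With the other parameters fixed, it holds for all large $R$.

**Theorem 4** (Min-max rate). *Assume (2), (6) and $S\ge3\omega d$. Let $P=1+S/d$ and*
$$\mathcal R(P):=\frac{\sigma B}{\sqrt{MT}}+\min\left\{L\Delta^2,\ \frac{\sigma\Delta}{\sqrt T}+\frac{\sigma B}{\sqrt{PT}}\right\}.$$
*Then $\mathcal R(P)\lesssim\mathcal E^\star(S)\lesssim\omega^2\,\mathcal R(P)$. If $S\ge(M+1)\omega d$, then $\mathcal E^\star(S)\asymp\mathcal R(P)$.*

Under these hypotheses and for $P\le M$, the three regimes that PMP asks about are as follows, up to logarithms.

- **Consensus learning** is optimal if $L\Delta^2\le\sigma(\Delta+B/\sqrt P)/\sqrt T$.
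- Otherwise the min-max error is $\frac{\sigma B}{\sqrt T}\big(\frac\Delta B+\frac1{\sqrt P}\big)$. **Local training** is then optimal if $\Delta\asymp B$ or $P\asymp1$.
- In the remaining cases **personalization** improves on both.

The regime therefore depends on memory as well as on heterogeneity. The separation is widest in the following case.

**Corollary 1** (Necessity of over-parameterization). *Assume (2), (6), $\Delta\le B/\sqrt M$ and $\sigma B/\sqrt T\le L\Delta^2$. Then Algorithm 1 attains $\mathcal E\lesssim\sigma B/\sqrt{MT}$, while for all $S\le Md$,*
$$\mathcal E^\star(S)\gtrsim\frac{\sigma B}{\sqrt{(1+S/d)\,T}}.$$

For example, the hypotheses hold with $L=B=\sigma=1$, $\Delta=M^{-1/2}$, $K=M$, $R=M^2$, and $d$ a large constant times $M$. Table 1 lists the consequences.

| Method | Bits carried | Worst-case error |
|---|---|---|
| Pure local training | $0$ | $\asymp\sigma B/\sqrt T$ |
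| One shared model, then any fine-tuning | $\omega d$ | $\gtrsim\sigma B/\sqrt{\omega T}$ |
| Shared model and $d'\le d$ personal parameters per machine | $\omega(d+Md')$ | $\gtrsim\sigma B/\sqrt{\omega(1+Md'/d)T}$ |
| Algorithm 2 | $(J+2)\omega d$ | $\lesssim Q^2\sigma B/\sqrt{JT}$ |
| Algorithm 1 | $(M+1)\omega d$ | $\asymp\sigma B/\sqrt{MT}$ |

Table 1: Rates under the hypotheses of Corollary 1, with $\omega$ bits per parameter. The third row covers personal heads, adapters and client embeddings, however they are trained.

## 4 CONCLUSION AND DISCUSSION

For convex learning from concurrent streams, under (2) and (6), we found the min-max error for every memory budget of at least three models, up to logarithms. Under the hypotheses of Corollary 1, personalized local SGD has optimal error. Its memory is within a logarithmic factor of the least that permits this error.

The lower bound is a worst-case statement, and it has three restrictions. It concerns fresh samples, so it does not apply to machines that reprocess a stored data set for free in every round. Its samples have exponentially long descriptions and do not come from a linear model. Finally, only the objectives $F_m$ are required to be $L$-smooth, and not the individual losses. We leave open whether less memory suffices for least squares or for individually $L$-smooth losses.

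# A MISSING DETAILS FROM SECTION 2

An output of $\mathsf R_A$ has norm at most $3B$. It is therefore $\nu B/\sqrt d$ times an integer vector of $\ell_1$-norm at most $3dMR$. The number of such vectors is at most
$$2^d\binom{3dMR+d}{d}\le(8eMR)^d\le2^{\omega d}.$$
Each coordinate has rounding variance at most $\nu^2B^2/(4d)$. Since projection is non-expansive, for $\|u\|\le A$ we have
$$\mathbb E\|\mathsf R_A(v)-u\|^2\le\|v-u\|^2+\nu^2B^2/4.\tag{7}$$

We also use the standard inequality $\|\nabla H\|^2\le2\beta H$ for a nonnegative $\beta$-smooth function $H$.

# B MISSING DETAILS FROM SECTION 3

## B.1 PROOF OF THEOREM 1

**Parameters.** Let $N=16K$. By (2), there is a multiple $\ell$ of $N$ with $d/4\le\ell\le d/2$ and $\ell\ge64K$. Put
$$n_0=\lceil2^{12}PT\rceil,\qquad D=\min\{n_0,\lfloor d/2\rfloor\},\qquad\pi=\frac D{n_0},$$
$$\epsilon=\min\left\{\frac{L\Delta^2}8,\ \frac{\sigma\Delta}{26\sqrt K},\ \frac{\sigma B}{10\sqrt{n_0}}\right\}.$$
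By (2) again, $1/\pi\le1+n_0\Delta^2/B^2$. Write $v=(x,y)\in\mathbb R^D\times\mathbb R^{d-D}$, and use the rescaled coordinates $\xi=2\sqrt D\,x/B$ and $\zeta=2y/\Delta$.

**Keys.** View $\{\pm1\}^\ell$ as a group under coordinatewise multiplication. Let $\mathcal C$ be maximal among subgroups whose distinct elements differ in at least $\ell/4$ places. By maximality, Hamming balls of radius $\ell/4$ around $\mathcal C$ cover the cube. Hoeffding's inequality then gives $|\mathcal C|\ge e^{\ell/8}$.

For $t\in\mathcal C$, let $e_t\in\mathbb R^{d-D}$ be $t/\sqrt\ell$ padded with zeros. These are unit vectors, and $\langle e_t,e_{t'}\rangle\le1/2$ for $t\ne t'$. Split the first $\ell$ coordinates into $N$ equal blocks.

**Distributions.** Draw $c\in\{\pm1\}^D$ and keys $s=(s_1,\dots,s_M)\in\mathcal C^M$ uniformly and independently. A sample $z=(u,j,h)$ of machine $m$ is generated as follows.

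- The vector $u$ equals $Ne_{s_m}$ on a uniformly random block and is zero elsewhere. Thus $\mathbb Eu=e_{s_m}$ and $\|u\|=4\sqrt K$.
- Independently, $j=0$ with probability $1-\pi$, and otherwise $j$ is uniform on $[D]$.
- If $j\ge1$, the *table* $h:\mathcal C\to\{\pm1\}$ is uniformly random subject to $h(s_m)=c_j$. If $j=0$, there is no table.

**Loss.** Let $\varphi(a)=a^2/2$ for $0\le a\le2$, and $\varphi(a)=2a-2$ for $a>2$. Define
$$\Gamma_h=\operatorname{conv}\Big(\{(h(t),e_t):t\in\mathcal C\}\ \cup\ \big([-1,1]\times\{\zeta:\|\zeta\|\le7/8\}\big)\Big),$$
$$f(v;z)=\epsilon\left[\varphi(\|\zeta\|)-\langle u,\zeta\rangle+\frac12+\frac{\mathbf 1\{j\ge1\}}{\pi}\,\varphi\big(\operatorname{dist}((\xi_j,\zeta),\Gamma_h)\big)\right].$$
The function $f$ does not depend on $c$ or $s$.

**Lemma 1** (Geometry). *For every $(c,s)$, Assumptions 1–3 hold. Each $f(\cdot;z)$ is convex, and it is $\sigma$-Lipschitz if $\pi=1$. Moreover,*
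$$F_m(v)-F_m^\star\ge\frac{\epsilon}{2056}\cdot\frac{|\{j\in[D]:c_j\xi_j\le0\}|}{D}.\tag{8}$$

*Proof.* For a closed convex set $\Gamma$, the function $\varphi(\operatorname{dist}(\cdot,\Gamma))$ is the Moreau envelope of $2\operatorname{dist}(\cdot,\Gamma)$. It is therefore convex, $2$-Lipschitz and $1$-smooth. In particular $f(\cdot;z)$ is convex. Writing $e=e_{s_m}$,
$$\frac{F_m(v)}\epsilon=\Big[\varphi(\|\zeta\|)-\langle e,\zeta\rangle+\tfrac12\Big]+\frac1D\sum_{j=1}^D\mathbb E_{h\mid j}\,\varphi\big(\operatorname{dist}((\xi_j,\zeta),\Gamma_h)\big).\tag{9}$$

*Smoothness.* For a displacement $(x',y')$ with rescaling $(\xi',\zeta')$, the Bregman divergence of $F_m$ is at most
$$\frac\epsilon2\left(2\|\zeta'\|^2+\frac{\|\xi'\|^2}D\right)=\frac\epsilon2\left(\frac{8\|y'\|^2}{\Delta^2}+\frac{4\|x'\|^2}{B^2}\right)\le\frac L2\|(x',y')\|^2.$$

*Noise.* With $\chi=\mathbf 1\{j\ge1\}/\pi$, we have
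$$\|\nabla_xf\|\le\frac{4\epsilon\sqrt D}{B}\chi,\qquad\|\nabla_yf\|\le\frac{2\epsilon}\Delta\big(6\sqrt K+2\chi\big).$$
Since $\mathbb E\chi^2=1/\pi$,
$$\mathbb E\|\nabla f\|^2\le\frac{16\epsilon^2n_0}{B^2}+\frac{4\epsilon^2}{\Delta^2}\left(72K+\frac8\pi\right)\le\epsilon^2\left(\frac{320K}{\Delta^2}+\frac{48n_0}{B^2}\right)\le\sigma^2.$$
If $\pi=1$, this holds without the expectation.

*Optima.* The bracket in (9) is convex and equals $\frac12\|\zeta-e\|^2$ when $\|\zeta\|\le2$. Hence it is nonnegative. Both terms of (9) vanish at $(\xi,\zeta)=(c,e)$, so this point is a minimizer and $F_m^\star=0$. In the original coordinates its squared norm is $(B^2+\Delta^2)/4\le B^2$. Any two of these minimizers are within distance $\Delta$, which gives Assumption 3.

*Growth.* If $\|\zeta-e\|\ge1/32$, the bracket is at least $1/2048$ by convexity, and (8) follows. Otherwise $\langle e,\zeta\rangle\ge31/32$.

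When $h(s_m)=c_j$, the linear functional $(a,\zeta')\mapsto16\langle e,\zeta'\rangle-c_ja$ is at most $15$ on every generator of $\Gamma_h$. Its norm is $\sqrt{257}$. If $c_j\xi_j\le0$, its value at $(\xi_j,\zeta)$ is at least $15.5$. The distance in (9) is then at least $1/(2\sqrt{257})$, so the $j$-th summand is at least $1/2056$. ∎

By symmetry of the construction, it suffices to treat machine $1$. We fix the algorithm's randomness. Let $Y_r$ consist of all vectors $u$ and indices $j$ of round $r$ on all machines, together with machine $1$'s tables of that round. Let $Y$ consist of $Y_1,\dots,Y_R$ and machine $1$'s fine-tuning samples. Then $\hat v_1$ is a function of $(Y,Z_{1:R})$.

**Lemma 2** (Information per round). *For every $r\in[R]$,*
$$I(c;Z_r\mid s,Y,Z_{<r})\le\frac{256\,\pi KS}{d}+\frac1{16R}.$$

*Proof.* Let $\delta=1/(48MR)$ and $W=(Z_{r-1},Y_r)$. Given $W$, the state $Z_r$ is a function of the round-$r$ tables of machines $2,\dots,M$. Let $n_m\le K$ be the number of tables of machine $m$ in this round.

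*Step 1: hybrid distributions.* For $1\le m\le M$, consider the following experiment with $W$ fixed. The tables of machines $2,\dots,m$ are drawn from their true laws, and those of machines $m+1,\dots,M$ are uniformly random. Write $\mathbb E_m$ for expectation in this experiment, and $p_m(a)$ for the probability that the new state is $a\in\{0,1\}^S$.

The function $p_m$ is determined by $(W,c,s_{\le m})$, and $p_1$ by $W$ alone. Also, $p_M$ is the conditional law of $Z_r$ both given $(c,s,W)$ and given $(c,s,Y,Z_{<r})$. Put
$$\tilde p_m=p_m+\delta2^{-S},\qquad\mu=\frac{\tilde p_1}{1+\delta},\qquad X=\mathbb E\ln\frac{p_M(Z_r)}{\mu(Z_r)}.$$
Here $\mu$ is a strictly positive probability distribution determined by $W$, and $X$ is finite. Conditional mutual information is at most the expected divergence from any reference law determined by the conditioning variables. Hence
$$I(c;Z_r\mid s,Y,Z_{<r})\le X,\qquad I(s_{2:M};Z_r\mid c,s_1,W)\le X.\tag{10}$$

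*Step 2: only a short list of keys matters.* Fix $m\ge2$. Let $(j_i,h_i)$, $i\le n_m$, be machine $m$'s nonzero indices and its tables. For $t\in\mathcal C$, let
$$\Lambda_t=\prod_{i\le n_m}\big(1+c_{j_i}h_i(t)\big).$$
Under $\mathbb E_{m-1}$, the $\Lambda_t$ are independent, have mean $1$, and lie in $[0,2^{n_m}]$. Let $\mathbf 1_a$ indicate that the new state is $a$. Then $p_m(a)=\mathbb E_{m-1}[\mathbf 1_a\Lambda_{s_m}]$. Define
$$\mathcal B_m(a)=\big\{t\in\mathcal C:\ \mathbb E_{m-1}[\mathbf 1_a(\Lambda_t-1)]>\delta\,\tilde p_{m-1}(a)\big\}.$$
This list is determined by $(a,W,c,s_{<m})$. The ratio $\tilde p_m(a)/\tilde p_{m-1}(a)$ is always at most $2^{n_m}$. It is at most $1+\delta$ if $s_m\notin\mathcal B_m(a)$. Telescoping gives
$$X\le M\delta+\sum_{m=2}^M\mathbb E\big[n_m\mathbf 1\{s_m\in\mathcal B_m(Z_r)\}\big].\tag{11}$$

To bound the list size, suppose $k=|\mathcal B_m(a)|\ge1$, and put $p=p_{m-1}(a)$. Membership of any key gives $2^Kp>\delta^22^{-S}$. The sum $V=\sum_{t\in\mathcal B_m(a)}(\Lambda_t-1)$ satisfies $\mathbb E_{m-1}[V\mid\mathbf 1_a=1]\ge k\delta$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
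$$p\,e^{\lambda k\delta}\le\mathbb E_{m-1}e^{\lambda V}\le e^{\lambda^2k4^K/8}.$$
Taking $\lambda=4\delta/4^K$ yields $2k\delta^2/4^K\le\ln(1/p)$. Therefore
$$|\mathcal B_m(a)|\le k_0:=4^K\delta^{-2}\big(S+K+\ln(1/\delta)\big).$$
Since $S\le Md$, we have $\ln(k_0/\delta)\lesssim K+\log(MR)+\log d$. For $C_0$ large enough, (2) and $\ell\ge d/4$ thus imply
$$k_0e^{-\ell/32}\le\delta.\tag{12}$$

*Step 3: listing the true key costs information.* Condition on $U_m=(c,s_{<m},Y_r)$, which determines $n_m$. This reveals at most $K\ell/N=\ell/16$ coordinates of $s_m$. So $s_m$ is conditionally uniform on a coset of size at least $|\mathcal C|2^{-\ell/16}\ge e^{\ell/16}$.

Under this conditional law, let $I'_m$ be the information between $s_m$ and $Z_{r-1}$. Let $I''_m$ be the information between $s_m$ and $Z_r$ given $Z_{r-1}$. Both are nonnegative functions of $U_m$.

If $s_m$ were conditionally independent of $(Z_{r-1},Z_r)$, the event $\{s_m\in\mathcal B_m(Z_r)\}$ would have probability at most $k_0e^{-\ell/16}$. Apply the Donsker–Varadhan inequality to $\ell/32$ times its indicator, and use (12):
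$$\frac\ell{32}\Pr[s_m\in\mathcal B_m(Z_r)\mid U_m]\le I'_m+I''_m+\ln\big(1+k_0e^{-\ell/32}\big)\le I'_m+I''_m+\delta.\tag{13}$$

*Step 4: summing over machines.* Machine $m$'s round-$r$ indices $j$ are independent of the tuple formed by $s_m$, $Z_{r-1}$ and the rest of $U_m$. Hence $I'_m$ is independent of $n_m$, whose mean is $\pi K$. The chain rule and (10) give
$$\sum_{m\ge2}\mathbb E[n_mI'_m]=\pi K\,I(s_{2:M};Z_{r-1}\mid c,s_1,Y_r)\le\pi KS,$$
$$\sum_{m\ge2}\mathbb E[n_mI''_m]\le K\,I(s_{2:M};Z_r\mid c,s_1,W)\le KX.$$
Substituting (13) into (11), we get
$$X\le M\delta+\frac{32}\ell\big(\pi KS+KX+MK\delta\big).$$
Since $32K/\ell\le1/2$, this rearranges to $X\le3M\delta+64\pi KS/\ell$. The lemma follows from $\ell\ge d/4$ and (10). ∎

**Completing the proof.** Given $s$, the vectors $u$ and indices $j$ are independent of $c$. Each table has divergence $\ln2$ from a uniform table, and $Y$ contains $2\pi T$ tables on average. So $I(c;Y\mid s)\le2\pi T$. Since $c$ and $s$ are independent, Lemma 2 gives
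$$I(c;\hat v_1)\le I(c;Y,Z_{1:R}\mid s)\le256\,\pi TP+\frac1{16}\le\frac D{16}+\frac1{16}\le\frac D8.$$

The $c_j$ are independent, so $\sum_jI(c_j;\hat v_1)\le D/8$. Let $\hat\xi$ be the rescaled first block of $\hat v_1$. Pinsker's inequality gives
$$\Pr[c_j\hat\xi_j>0]\le\frac12+\sqrt{I(c_j;\hat v_1)/2}.$$
By concavity, the average over $j$ is at most $3/4$. The expected fraction in (8) is therefore at least $1/4$, and the expected excess risk is at least $\epsilon/8224$. This proves (3). Finally, $d\ge2^{14}PT$ implies $\pi=1$. ∎

**Remark.** For $M\ge2$, the point $v^\star$ in Assumption 3 can be taken to minimize the average objective. The keys are distinct except with probability $M^2e^{-\ell/8}\le1/8$. Conditioning on distinctness leaves the expected fraction in (8) at least $1/8$. For distinct keys, $\bar e=\frac1M\sum_me_{s_m}$ has norm at most $\sqrt{3/4}<7/8$. The point $(c,\bar e)$ then minimizes the average of the brackets in (9) and makes all other terms vanish. It lies within $\Delta$ of every $v_m^\star$.

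## B.2 PROOF OF THEOREM 2

Let $\theta_m^\star=v_m^\star-v^\star$, so that $\|\theta_m^\star\|\le2B$, and define
$$\Psi=\frac{\|w-v^\star\|^2}b+\frac1{\eta M}\sum_m\|\theta_m-\theta_m^\star\|^2.$$
Since $v_{m,k}=v_{m,0}-2\eta\sum_{i<k}g_{m,i}$,
$$\langle G_m,v_{m,0}-v_m^\star\rangle=\sum_k\langle g_{m,k},v_{m,k}-v_m^\star\rangle+\eta\|G_m\|^2-\eta\sum_k\|g_{m,k}\|^2.$$
Hence step 2 of the algorithm changes $\Psi$ by exactly
$$\frac1M\sum_{m,k}\Big(2\eta\|g_{m,k}\|^2-2\langle g_{m,k},v_{m,k}-v_m^\star\rangle\Big)+\Big(b\|\bar G\|^2-\frac\eta M\sum_m\|G_m\|^2\Big).\tag{14}$$

For round $r$, let $E_r=\frac1M\sum_{m,k}\mathbb E[F_m(v_{m,k})-F_m^\star]$. Assume $\eta\le1/(8L)$. By convexity and smoothness, the first sum in (14) has expectation at most $-\frac32E_r+2\eta K\sigma^2$.

If $b\le\eta$, the second term of (14) is nonpositive. If instead $b\le1/(8LK)$, split $\bar G$ into exact gradients and martingale noise. This gives
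$$b\,\mathbb E\|\bar G\|^2\le4bKLE_r+\frac{2bK\sigma^2}M\le\frac{E_r}2+\frac{2bK\sigma^2}M.$$

By (7), rounding adds at most $\frac{B^2}M(\frac1b+\frac1\eta)$ to $\mathbb E\Psi$ over all rounds. Put $\bar\Delta^2=\Delta^2+B^2/M$. Summing over rounds and applying Jensen's inequality gives, in either case,
$$\mathcal E\le\frac{2B^2}{bT}+\frac{\bar\Delta^2}{\eta T}+2\eta\sigma^2+\frac{2b\sigma^2}M.$$

The choice $\eta=\min\{\frac1{8L},\frac{\bar\Delta}{\sigma\sqrt T}\}$ and $b=\min\{\frac1{8LK},\frac{B\sqrt M}{\sigma\sqrt T}\}$ yields
$$\mathcal E\lesssim\frac{LB^2}R+\frac{\sigma B}{\sqrt{MT}}+\frac{\sigma\Delta}{\sqrt T}.$$
The choice $b=\eta=\min\{\frac1{8L},\frac B{\sigma\sqrt T}\}$ yields $\mathcal E\lesssim LB^2/T+\sigma B/\sqrt T$. The better of the two satisfies (4). ∎

## B.3 PROOF OF THEOREM 3

We may assume $J\le B^2/\Delta^2$. Otherwise, replace $J$ by $\lfloor B^2/\Delta^2\rfloor$, for which $B/\sqrt J\le\sqrt2\Delta$. We may also assume $R\ge4Q^2$. Otherwise the output $0$ has error at most $LB^2/2$, which satisfies (5).

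Run Algorithm 2 with
$$\Delta_J^2=\Delta^2+\frac{B^2}J,\qquad\rho=4LJ\tau+\frac{Q^{3/2}\sigma}{\Delta_J\sqrt T}.$$
Its state consists of $w$, $w_{q-1}$ and at most $J$ personal models. The cohorts are drawn using shared randomness. Note that
$$\frac1R\le\tau\le\frac{2Q^2}R\le\frac12,\qquad\frac{2\rho}J\le\lambda_q\le4\rho,\qquad\lambda_Q\ge2\rho.$$

**Envelopes.** As in Dinh et al. (2020), consider the Moreau envelopes
$$H_m(w)=\min_\theta\Big\{F_m(w+\theta)-F_m^\star+\frac\rho2\|\theta\|^2\Big\},\qquad H=\frac1M\sum_mH_m.$$
Each $H_m$ is convex, nonnegative and $\rho$-smooth, so $\sqrt{H_m}$ is $\sqrt{\rho/2}$-Lipschitz. Also $H_m(w)\le\frac\rho2\|w-v_m^\star\|^2$. Hence the minimizing $\theta$ has norm at most $2B$ whenever $\|w\|\le B$.

For $\psi=(w,\theta_1,\dots,\theta_J)$, define the objective of stage $q$ by
$$\Phi_q(\psi)=\frac1J\sum_i\Big(F_{m_i}(w+\theta_i)-F_{m_i}^\star+\frac\rho2\|\theta_i\|^2\Big)+\frac{\lambda_q}2\|w-w_{q-1}\|^2.$$
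Let $\hat\psi_q$ be its minimizer subject to $\|w\|\le B$ and $\|\theta_i\|\le2B$. Put $a_q=\mathbb E\,\Phi_q(\hat\psi_q)$. The shared block $\hat w_q$ of $\hat\psi_q$ minimizes
$$\frac1J\sum_iH_{m_i}(w)+\frac{\lambda_q}2\|w-w_{q-1}\|^2\quad\text{over }\|w\|\le B,\tag{15}$$
and the two minimum values agree. Evaluating (15) at $v^\star$ gives $a_1\le\rho\Delta_J^2$.

**Optimization within a stage.** Use the norm $\|\psi\|_q^2=\lambda_q\|w\|^2+\frac\rho J\sum_i\|\theta_i\|^2$. In this norm $\Phi_q$ is $1$-strongly convex. Its smoothness constant is at most
$$1+L\left(\frac1{\lambda_q}+\frac1\rho\right)\le1+\frac{2LJ}\rho\le\frac1\tau.$$
Step 2 of the algorithm is projected SGD on $\Phi_q$ in this norm, with step size $\tau$, followed by rounding. The exact projected step is $(1-\tau)$-Lipschitz and fixes $\hat\psi_q$.

If machine $m$ is drawn $N_m$ times, the noise in $\bar g$ has variance at most $\frac{\sigma^2}K\sum_m(N_m/J)^2$. The sum has expectation at most $1/J+1/M\le2/J$. The gradient noise therefore has mean squared $\|\cdot\|_q$-norm at most $2\sigma^2/(\rho K)$. Consequently,
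$$\mathbb E\|\psi_{t+1}-\hat\psi_q\|_q^2\le(1-\tau)^2\,\mathbb E\|\psi_t-\hat\psi_q\|_q^2+\frac{2\tau^2\sigma^2}{\rho K}+2\rho\nu^2B^2.$$

The starting point $\psi_0=(w_{q-1},0,\dots,0)$ satisfies $\|\psi_0-\hat\psi_q\|_q^2\le2\Phi_q(\hat\psi_q)$. Since $2(1-\tau)^{2n}\le2e^{-2Q}\le1/Q$, we obtain
$$\lambda_q\,\mathbb E\|w_q-\hat w_q\|^2\le\frac{a_q}Q+\varepsilon_0,\qquad\varepsilon_0:=\frac{2\tau\sigma^2}{\rho K}+2n\rho\nu^2B^2.\tag{16}$$

**Machines outside the cohort.** We use the stability argument for smooth nonnegative losses (Bousquet & Elisseeff, 2002; Srebro et al., 2010). Let $w'$ minimize (15) with the term $i=1$ deleted. Adding the two first-order optimality conditions gives
$$\|\hat w_q-w'\|\le\frac{\|\nabla H_{m_1}(\hat w_q)\|}{\lambda_qJ}\le\frac{\sqrt{2\rho H_{m_1}(\hat w_q)}}{2^q\rho}.$$
So, for every $m$,
$$\Big|\sqrt{H_m(\hat w_q)}-\sqrt{H_m(w')}\Big|\le2^{-q}\sqrt{H_{m_1}(\hat w_q)}.$$

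Apply this once with $m=m_1$ and once with an independent uniform $m$. Since $w'$ is independent of $m_1$, the variable $H_m(w')$ has the same law in both cases. By symmetry, $\mathbb EH_{m_1}(\hat w_q)\le a_q$. The triangle inequality in $L^2$ now gives
$$\mathbb EH(\hat w_q)\le(1+2^{1-q})^2a_q.\tag{17}$$

**Combining the stages.** Put $A_q=\mathbb E[H(\hat w_q)+\lambda_q\|w_q-\hat w_q\|^2]$. The next cohort is independent of $(w_q,\hat w_q)$, and $\lambda_{q+1}=2\lambda_q$. Evaluating the next stage's objective (15) at $\hat w_q$ therefore gives $a_{q+1}\le A_q$. By (16) and (17),
$$A_q\le(1+2^{1-q})^2(1+1/Q)\,a_q+\varepsilon_0.$$
The product of these factors over $q\le Q$ is at most $e^5$. Thus
$$A_Q\le e^5(a_1+Q\varepsilon_0)\lesssim\rho\Delta_J^2+\frac{Q^3\sigma^2}{\rho T}.$$
The Lipschitz bound on $\sqrt{H_m}$ gives $H(w_Q)\le2H(\hat w_Q)+\rho\|w_Q-\hat w_Q\|^2$. Hence $\mathbb EH(w_Q)\le2A_Q$.

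**Fine-tuning.** The step size $\gamma=1/(\rho T)$ is at most $1/L$. For an SGD step from $v_t$ to $v_{t+1}$ and any $v$,
$$F_m(v_{t+1})-F_m(v)\le\langle\nabla F_m(v_t),v_{t+1}-v\rangle+\frac L2\|v_{t+1}-v_t\|^2.$$
Substituting the update and taking expectations conditional on $w_Q$ gives
$$\mathbb E[F_m(v_{t+1})-F_m(v)]\le\frac{\mathbb E\|v_t-v\|^2-\mathbb E\|v_{t+1}-v\|^2}{2\gamma}+\gamma\sigma^2.$$
Average over $t$ and minimize over $v$. The conditional excess risk of machine $m$ is then at most $H_m(w_Q)+\sigma^2/(\rho T)$.

Therefore $\mathcal E\lesssim\rho\Delta_J^2+Q^3\sigma^2/(\rho T)$. Our choice of $\rho$, together with $J\Delta_J^2\le2B^2$, gives (5). ∎

## B.4 PROOFS OF THEOREM 4 AND COROLLARY 1

**Two classical lower bounds.** Take $f(v;z)=\frac\lambda2\|v\|^2-zv[1]$, where $v[1]$ is the first coordinate. On machine $m$, let $z\sim\mathcal N(\lambda A\chi_m,\sigma^2)$ for a uniform sign $\chi_m$. The minimizer has first coordinate $\chi_mA$.

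Suppose that at most $n$ of the samples available for estimating $\chi_m$ depend on it, and set $\lambda=\min\{L,\sigma/(2A\sqrt n)\}$. The two signs give sample laws with divergence at most $1/2$. By Pinsker's inequality, the output fails to have the correct sign with probability at least $1/4$. The error is thus at least $\lambda A^2/8$.

Take a common sign with $(A,n)=(B,2MT)$, and then independent signs with $(A,n)=(\Delta,2T)$. Under (6), for every $S$, this gives
$$\mathcal E^\star(S)\gtrsim\frac{\sigma B}{\sqrt{MT}}+\min\left\{L\Delta^2,\frac{\sigma\Delta}{\sqrt T}\right\}.\tag{18}$$

The same argument bounds the error of pure local training below by a constant times $\min\{LB^2,\sigma B/\sqrt T\}$. For $M\ge2$, the objectives $\frac L2\|v-v_m^\star\|^2$ show that a consensus model has worst-case error at least $L\Delta^2/2$.

**Lower bound in Theorem 4.** In view of (18), it remains to show that $\mathcal E^\star(S)\gtrsim\min\{L\Delta^2,\sigma B/\sqrt{PT}\}$. There are three cases.

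- If $S>Md$, the first term of (18) suffices.
- If $R<B^2/\Delta^2$, then $L\Delta^2\le LB^2/R\le\sigma B/\sqrt{MT}$, so it again suffices.
- Otherwise $\sigma\Delta/\sqrt K\ge\sigma B/\sqrt{PT}$, and Theorem 1 gives the claim.

**Upper bound in Theorem 4.** First consider mini-batch SGD on one shared model, with step size $\gamma\le1/(2L)$ and rounding $\mathsf R_B$. Write $\bar F=\frac1M\sum_m(F_m-F_m^\star)$. Then $\bar F(v^\star)\le L\Delta^2/2$ and $\|\nabla\bar F\|^2\le2L\bar F$. With (7), one round gives
$$\mathbb E\|w^+-v^\star\|^2\le\|w-v^\star\|^2-\gamma\bar F(w)+\gamma L\Delta^2+\frac{\gamma^2\sigma^2}{MK}+\frac{\nu^2B^2}4.$$
After tuning $\gamma$, the average iterate has
$$\mathcal E\lesssim\frac{LB^2}R+\frac{\sigma B}{\sqrt{MT}}+L\Delta^2.\tag{19}$$

Next, apply Theorem 3 with $J=\min\{M,\lfloor S/(\omega d)\rfloor-2\}$. Since $S\ge3\omega d$, we have $J\ge1$ and $J\ge\min\{M,P/(8\omega)\}$. Also $Q\le\omega$. By (6), the better of (5) and (19) is $\lesssim\omega^2\mathcal R(P)$. If $S\ge(M+1)\omega d$, use Theorem 2 in place of Theorem 3, which removes the logarithms. ∎

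**Corollary 1.** The upper bound follows from (4), (6) and $\Delta\le B/\sqrt M$. For the lower bound, the hypotheses give $LB^2/R\le\sigma B/\sqrt T\le L\Delta^2$. Hence $R\ge B^2/\Delta^2$, and so $\sigma\Delta/\sqrt K\ge\sigma B/\sqrt T$. The minimum in (3) is therefore $\sigma B/\sqrt{PT}$. ∎
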